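```latex
\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\def\diag{\mathrm{diag}}
\def\spanl{\mathrm{span}}
\def\la{\lambda}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\FF{\mathbb F}
\def\cX{\mathcal X}
\def\cQ{\mathcal Q}
\def\cW{\mathcal W}
\def\cK{\mathcal K}
\def\cF{\mathcal F}
\def\cP{\mathcal P}
\def\cV{\mathcal V}
\def\cY{\mathcal Y}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Almost sure convergence of the BPSD-id]
      {Almost sure convergence of block steepest descent
       eigensolvers for simple spectra, and its loss
       under inexact preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Block eigensolvers, random initial guess,
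 global convergence, Jacobi-Davidson method}

\begin{abstract}
The block preconditioned steepest descent iteration with implicit
deflation (BPSD-id) is usually started from a random block.
We ask whether it then finds the wanted eigenvalues. We assume exact
arithmetic, exact deflation, and a Hermitian definite pencil whose $d$
undeflated eigenvalues are simple. For an exact shift-invert
preconditioner with a shift below these eigenvalues, and any block size
$k\le d/3$, we prove that the Ritz values converge to the $k$ smallest
of them for almost every initial block. The gaps may be arbitrarily
small. The convergence factors are the cluster robust ones, with a
prefactor depending on the start. We also prove almost sure convergence
to the smallest undeflated eigenvalue for the restarted single-vector
Jacobi-Davidson method with exact solves and Ritz value shifts.
The block result does not survive inexact preconditioning.
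For every such pencil with $d=7$, for $k=2$ and for every
$\varepsilon>0$, we construct a fixed positive definite preconditioner
with relative error at most $\varepsilon$ for which the smallest
eigenvalue is missed from an open set of initial blocks.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An iterative eigensolver is stopped when its residuals are small.
This test shows that eigenpairs have been found, but not that they are
the wanted ones. A random initial guess is the customary protection
against skipping an eigenvalue. Its effect is well understood for
subspace iteration, which is linear. The present paper studies it for
block gradient iterations, where a Rayleigh-Ritz extraction makes every
step nonlinear.

Let $\FF$ be $\RR$ or $\CC$. We consider the problem
\begin{equation}\label{evp}
 Hu=\la Su
\end{equation}
with Hermitian $H,S\in\FF^{n\times n}$, positive definite $S$, and
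eigenvalues $\la_1\le\cdots\le\la_n$. Suppose that eigenvectors for
$\la_1,\ldots,\la_{i-1}$ are stored in a matrix $U$. The block
preconditioned steepest descent iteration with implicit deflation
(BPSD-id) \cite{CBPS2018,ZBCN} improves a block $Z$ of $k$
$S$-orthonormal Ritz vectors by means of the trial subspace
\begin{equation}\label{trial}
 \spanl\{U,Z,KR\},\qquad R=HZ-SZ(Z^*HZ),
\end{equation}
where $K$ is a preconditioner. The new block consists of the Ritz
vectors with the indices $i,\ldots,i-1+k$. We denote the Ritz values of
the $\ell$th block by $\theta_1^{(\ell)}\le\cdots\le\theta_k^{(\ell)}$.

Zhou, Bai, Cai and Neymeyr \cite{ZBCN} derive sharp single-step
estimates for this method from \cite{NEZ2014}. These describe how a Ritz
value approaches the next eigenvalue below it, which need not be its
target. The cluster robust estimates in
\cite{OVT2006,NEZ2019,NEZ2022} concern subspaces that are already
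accurate. The one global estimate in \cite{ZBCN} is Theorem~4.1 there.
For $K=(H-\sigma S)^{-1}$ with $\sigma<\la_i$, it asserts a bound of the
form
\begin{equation}\label{rate}
 \theta_t^{(\ell)}-\la_{i-1+t}
 \le\tau\left(\frac{\kappa_t}{2-\kappa_t}\right)^{2\ell},\qquad
 \kappa_t=\frac{\la_{i-1+t}-\sigma}{\la_{i+k}-\sigma}\cdot
 \frac{\la_n-\la_{i+k}}{\la_n-\la_{i-1+t}},
\end{equation}
where $\tau$ depends on the initial subspace. Its authors ask for an
extension to inexact preconditioners.

The argument given for \eqref{rate} compares the BPSD-id with a
polynomially filtered subspace iteration from the same start. The
Courant-Fischer principle justifies this comparison for one step only,
because the two iterations then continue from different subspaces.
Thus even the exact case requires a new proof.

For a single vector and no preconditioner, convergence to the extremal
eigenvalue is known \cite{KNS1991}, also for restarted Lanczos methods
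\cite{SOR1992,AIS2015}. For the restarted block Lanczos method and the
Jacobi-Davidson method, Aishima \cite{AIS2015}, building on
\cite{CPS1994}, proves that the Ritz values converge to eigenvalues, but
not that these are extremal. Results for random starting blocks are
available for Grassmann gradient descent without the Rayleigh-Ritz
extraction \cite{AV2022} and for block Lanczos methods without restarts
\cite{KS2026}. The initial condition for a preconditioned single-vector
method is weakened in \cite{AKSV2024}. Global convergence of
preconditioned eigensolvers from a generic start is recorded as an open
problem in \cite{EPN2026}.

In this paper, arithmetic and deflation are exact, and
\begin{equation}\label{simple}
 \la_i<\la_{i+1}<\cdots<\la_n,\qquad d=n-i+1.
\end{equation}
No lower bound on any gap is imposed. We prove the following results.
\begin{itemize}
\item For exact shift-invert preconditioning with $\sigma<\la_i$ and
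$3k\le d$, the bound \eqref{rate} holds for almost every initial block
(Theorem~\ref{thm:main}). Almost sure convergence also holds for the
classical block steepest descent method without preconditioning.
\item For a single vector and exact solves, the shift may be the current
Ritz value from the first step on. The limit is still $\la_i$ almost
surely, also for the restarted Jacobi-Davidson method
(Theorem~\ref{thm:jd}).
\item The requested extension of \eqref{rate} is false as a global
statement, even for almost every start and for arbitrarily accurate
preconditioners. For $d=7$ and $k=2$ it fails for every spectrum
satisfying \eqref{simple} (Theorem~\ref{thm:fail}).
\end{itemize}

Our outline for the first result comes from the theory of saddle
avoidance \cite{LSJR2016,PP2017}: a wrong limit attracts only a null set
locally, and null sets are pulled back to null sets. That theory does
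not apply directly. A BPSD-id step is not smooth at an invariant
subspace, as it uses the span of the residuals regardless of their size.
We show that these spans settle into a cycle of length two, which is a
block analog of a theorem of Akaike \cite{AKA1959}; see also
\cite{FOR1968,AEEG2008}. We then linearize at this cycle. With exact
preconditioning, every cycle over a wrong subspace is unstable.
A small change of the preconditioner can make one attracting.

Section~\ref{sec:prelim} introduces the restricted formulations.
Section~\ref{sec:exact} treats exact preconditioning, and
Section~\ref{sec:inexact} constructs the counterexamples.

\section{Restricted formulations of the BPSD-id}\label{sec:prelim}

\subsection{A normal form}

Let $V$ contain $S$-orthonormal eigenvectors for
$\Lambda=\diag(\la_i,\ldots,\la_n)$. By \cite[Lemma~2.2]{ZBCN}, the
matrices $V^*SZ$ are the iterates of the undeflated method for
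$\Lambda$ with the preconditioner $\widetilde K=V^*SKSV$.
For $\sigma<\la_i$ we put $\Lambda_\sigma=\Lambda-\sigma I$ and
\[
 A=-\Lambda_\sigma^{-1},\qquad
 T=\Lambda_\sigma^{1/2}\widetilde K\Lambda_\sigma^{1/2},\qquad
 \cX=\spanl\{\Lambda_\sigma^{1/2}V^*SZ\}.
\]
A Ritz pair $(\theta,c)$ of $\Lambda$ becomes the Ritz pair
$\big(-(\theta-\sigma)^{-1},\Lambda_\sigma^{1/2}c\big)$ of $A$, whose
residual is $(\theta-\sigma)^{-1}\Lambda_\sigma^{-1/2}(\Lambda c-\theta c)$.
The order of the Ritz values is preserved. Hence the BPSD-id reads
\begin{equation}\label{normal}
 \cX_{\ell+1}=\mathrm{RR}(\cX_\ell+T\cQ_\ell),\qquad
 \cQ_\ell=(\cX_\ell+A\cX_\ell)\ominus\cX_\ell.
\end{equation}
Here $\mathrm{RR}$ returns the span of Ritz vectors of $A$ for the $k$
smallest Ritz values, and $\ominus$ denotes the orthogonal complement.
We call $\cQ_\ell$ the residual space. The relative error of the
preconditioner is
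\begin{equation}\label{quality}
 \|I-\widetilde K\Lambda_\sigma\|_{\Lambda_\sigma}=\|I-T\|_2.
\end{equation}
The choice $K=(H-\sigma S)^{-1}$ gives $T=I$. The unpreconditioned
method $K=S^{-1}$ also has the form \eqref{normal} with $T=I$, by taking
$A=\Lambda$ instead.

In what follows, $A$ is any Hermitian matrix with eigenvalues
$\alpha_1<\cdots<\alpha_d$ and orthonormal eigenvectors
$v_1,\ldots,v_d$. Scalars stand for multiples of the identity where
needed. Null sets of subspaces refer to the invariant measure on the
Grassmann manifold. An initial block with a probability density avoids
any given null set almost surely.

\subsection{Coordinates near an invariant subspace}

Fix a $k$-dimensional invariant subspace $\cX_*$ with eigenvalues
$\mu_1<\cdots<\mu_k$. Write $A=\diag(M,A_\perp)$ with
$M=\diag(\mu_1,\ldots,\mu_k)$. A subspace near $\cX_*$ has the form
\begin{equation}\label{graph}
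 \cX=\spanl\begin{bmatrix}I\\E\end{bmatrix},
 \quad\mbox{and we put}\quad
 F=A_\perp E-EM,\quad \cF=\spanl\{F\}\subseteq\cX_*^\perp.
\end{equation}
The linear map $E\mapsto F$ is invertible because the spectrum is simple.

\begin{lemma}\label{lm:graph}
Let $T=\diag(I,T_\perp)$. The trial subspace in \eqref{normal} equals
$\cX+\cP$ with
\begin{equation}\label{search}
 \cP=\big(I+(T_\perp-I)(I+EE^*)^{-1}\big)\cF\subseteq\cX_*^\perp.
\end{equation}
If the next iterate has the form \eqref{graph} with $E'$ and $F'$, then
the columns of $Y=E-E'$ lie in $\cP$, and
\begin{equation}\label{galerkin}
 F'=F-A_\perp Y+YM,\qquad (I+E'E'^*)^{-1}F'\perp\cP.
\end{equation}
\end{lemma}
\begin{proof}
We have
$A\left[\begin{smallmatrix}I\\E\end{smallmatrix}\right]
=\left[\begin{smallmatrix}I\\E\end{smallmatrix}\right]M
+\left[\begin{smallmatrix}0\\F\end{smallmatrix}\right]$.
So the residual space is spanned by the projection of the last term
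onto $\cX^\perp$, which is
\begin{equation}\label{resid}
 \begin{bmatrix}-E^*\\I\end{bmatrix}(I+EE^*)^{-1}F.
\end{equation}
Multiplying by $T=I+(T-I)$ and reducing modulo $\cX$ gives
\eqref{search}. The intersection of the trial subspace with
$\cX_*^\perp$ is $\cP$, so it contains the columns of $Y$. The new
residuals are orthogonal to the trial subspace. By \eqref{resid} for
$E'$, this yields \eqref{galerkin}.
\end{proof}

Formula \eqref{resid} and compactness give the following standard fact,
valid in every dimension: a subspace whose orthonormal bases have
residual norm $\eta$ lies within $O(\eta)$ of one of the finitely many
invariant subspaces of that dimension. We also need a criterion for
pulling back null sets.

\begin{lemma}\label{lm:null}
Let $\Phi$ be a real analytic map between manifolds of equal dimension,
and let every point have finitely many preimages. Then the preimage of
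a null set is a null set.
\end{lemma}
\begin{proof}
If the Jacobian determinant vanished on a whole connected component,
the constant rank theorem at a point of maximal rank would give an
infinite fiber. By analyticity it vanishes only on a null set.
Elsewhere $\Phi$ is a local diffeomorphism.
\end{proof}

\section{Global convergence for exact preconditioning}\label{sec:exact}

In Sections~\ref{sec:regular} to~\ref{sec:main}, we take $T=I$ and
$3k\le d$. For a $k$-dimensional subspace $\cX$, we write
$\cW=\cX+A\cX$ and $\cK=\cW+A\cW$. The next iterate is
$\Phi(\cX)=\mathrm{RR}(\cW)$.

\subsection{Regular orbits}\label{sec:regular}

We first exclude rank deficiencies and ties in the extraction.

\begin{definition}\label{df:regular}
The subspace $\cX$ is \emph{regular} if
\begin{itemize}
\item[(a)] $\dim\cK=3k$;
\item[(b)] the $2k$ Ritz values in $\cW$ are distinct, and none of them
is a Ritz value in $\cK^\perp$;
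\item[(c)] $\cX$ meets the span of any $k$ Ritz vectors in $\cW$ only in
zero.
\end{itemize}
An orbit of $\Phi$ is regular if all its members are regular.
\end{definition}

For regular $\cX$, the matrix $A$ induces a bijection
$\cW/\cX\to\cK/\cW$. Together with (c), this gives
\begin{equation}\label{nextres}
 \cX=\{x\in\cW:\ Ax\in\cW\},\qquad
 \mbox{the residual space of $\Phi(\cX)$ is }\cK\ominus\cW.
\end{equation}

\begin{lemma}\label{lm:regular}
Almost every orbit is regular. For every null set $\mathcal N$, the
initial subspaces of regular orbits that meet $\mathcal N$ form a null
set.
\end{lemma}
\begin{proof}
Let $X$ be a basis matrix of $\cX$. Conditions (a) and (b) say that a
Gram determinant, a discriminant and a resultant are nonzero.
Condition (c) says that $\prod_J\det\big(X^*(I-\Pi_J)X\big)\ne0$, where
$\Pi_J$ runs through the orthogonal projectors onto spans of $k$ Ritz
vectors. By Lagrange interpolation, this product is rational in the
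data and the Ritz values, and it is symmetric in the latter. So all
these quantities are rational functions of the real and imaginary parts
of $X$. The regular subspaces therefore form an open set of full
measure, provided that one exists.

For $j\le k$, choose $\nu_{2j-1}\in(\alpha_{3j-2},\alpha_{3j-1})$ and
$\nu_{2j}\in(\alpha_{3j-1},\alpha_{3j})$. Consider real matrices
\begin{equation}\label{arrow}
 \begin{bmatrix}\diag(\nu_1,\ldots,\nu_{2k})&b^T\\
 b&\diag(\delta_1,\ldots,\delta_k)\end{bmatrix},\qquad
 b\in\RR^{k\times2k}.
\end{equation}
First let row $j$ of $b$ be supported in the columns $2j-1$ and $2j$.
Then \eqref{arrow} splits into blocks of order three. The first has the
characteristic polynomial
\[
 (z-\delta_1)(z-\nu_1)(z-\nu_2)-b_{11}^2(z-\nu_2)-b_{12}^2(z-\nu_1).
\]
This is an affine bijection from $(\delta_1,b_{11}^2,b_{12}^2)$ to the
monic cubics. By interlacing, the roots $\alpha_1,\alpha_2,\alpha_3$
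correspond to positive values of both squares. The other blocks are
alike. Thus we obtain the eigenvalues $\alpha_1,\ldots,\alpha_{3k}$, and
their Jacobian with respect to the $\delta_j$ and the column lengths of
$b$ is invertible. By the implicit function theorem, we can tilt the
columns of $b$ slightly, so that any $k$ of them are independent, and
keep these eigenvalues.

Now \eqref{arrow} represents $A$ on $\spanl\{v_1,\ldots,v_{3k}\}$ in an
orthonormal basis. Take $\cX=\ker b$ within the span of the first $2k$
basis vectors. This span equals $\cW$, since that is true before the
tilt and persists. The subspace $\cK$ is
$\spanl\{v_1,\ldots,v_{3k}\}$, and $\cX$ is regular.

The map $\Phi$ is analytic on the regular set. We show that its fibers
are finite. By \eqref{nextres}, $\cX'=\Phi(\cX)$ determines
$\cQ'=\cK\ominus\cW$. Let $\cY=\cW\ominus\cX'$. The compression of $A$ to
\[
 (\cX'\oplus\cQ')^\perp=\cY\oplus\cK^\perp
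\]
is block diagonal because $A\cY\subseteq\cK$. By (b), $\cY$ is spanned by
eigenvectors for $k$ simple eigenvalues of this compression. So $\cX'$
admits finitely many $\cY$. Each of them determines $\cW$, and then $\cX$
by \eqref{nextres}. Both assertions follow by repeated application of
Lemma~\ref{lm:null}.
\end{proof}

\subsection{Limits of the residual spaces}\label{sec:cycle}

\begin{definition}\label{df:triple}
A \emph{limit triple} consists of mutually orthogonal $k$-dimensional
subspaces $\cX_*,\cQ,\cQ'$ with the following properties. The subspaces
$\cX_*$ and $\cV=\cQ\oplus\cQ'$ are invariant. In orthonormal bases
$Q,Q'$ of $\cQ,\cQ'$,
\[
 A|_{\cV}=\begin{bmatrix}D&B^*\\B&D'\end{bmatrix},\qquad
 \det B\ne0,\qquad D\ge\mu_kI,\quad D'\ge\mu_kI,
\]
where $\mu_k$ is the largest eigenvalue of $A$ on $\cX_*$.
\end{definition}

\begin{lemma}\label{lm:cycle}
For every regular orbit there is a limit triple such that
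$\cX_\ell\to\cX_*$, $\cQ_{2\ell}\to\cQ$ and $\cQ_{2\ell+1}\to\cQ'$.
\end{lemma}
\begin{proof}
With orthonormal bases $X_\ell$ and $Q_\ell$, we define
\[
 N_\ell=Q_\ell^*AX_\ell,\qquad B_\ell=Q_{\ell+1}^*AQ_\ell,\qquad
 \Sigma_\ell=Q_\ell^*X_{\ell+1}.
\]
The sum of the Ritz values is a smooth function on the compact
Grassmann manifold, with gradient $2Q_\ell N_\ell$ at $\cX_\ell$.
For a small fixed $\omega>0$, passing to
$\spanl\{X_\ell-\omega Q_\ell N_\ell\}\subseteq\cW_\ell$ lowers it by at
least $\omega\|N_\ell\|_F^2$. The extraction minimizes this sum within
$\cW_\ell$. Hence
\begin{equation}\label{summable}
 \textstyle\sum_\ell\|N_\ell\|^2<\infty.
\end{equation}
All accumulation points of $\cX_\ell$ are thus invariant. The Ritz values
converge monotonically, and their limits determine one invariant
subspace $\cX_*$. The distance from $\cX_\ell$ to $\cX_*$ is
$O(\|N_\ell\|)$, so that
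$\|\Sigma_\ell\|=O(\|N_\ell\|+\|N_{\ell+1}\|)$ is square summable.

By \eqref{nextres}, $\cK_\ell=\cX_\ell\oplus\cQ_\ell\oplus\cQ_{\ell+1}$,
and $B_\ell$ is invertible. The component of $AQ_{\ell+1}$ in $\cW_\ell$
is $Q_\ell B_\ell^*$. Let $G_\ell$ be its component in $\cK_\ell^\perp$.
Then $\|G_\ell\|$ is the residual norm of $\cK_\ell$. Projecting
$AQ_{\ell+1}$ onto $\cW_{\ell+1}^\perp$ gives
\begin{align}
 Q_{\ell+2}B_{\ell+1}
 &=(Q_\ell-X_{\ell+1}\Sigma_\ell^*)B_\ell^*+G_\ell,\label{rec}\\
 B_{\ell+1}^*B_{\ell+1}
 &=B_\ell(I-\Sigma_\ell\Sigma_\ell^*)B_\ell^*+G_\ell^*G_\ell.\label{gram}
\end{align}
The smallest singular values therefore satisfy
$s_{\min}(B_{\ell+1})^2\ge(1-\|\Sigma_\ell\|^2)\,s_{\min}(B_\ell)^2$.
It follows that $B_\ell^{-1}$ is bounded. Summing the traces of
\eqref{gram} shows that $\sum_\ell\|G_\ell\|^2<\infty$.

By \eqref{rec},
\begin{equation}\label{drift}
 \cQ_{\ell+2}=\spanl\{Q_\ell-X_{\ell+1}\Sigma_\ell^*+G_\ell B_\ell^{-*}\}.
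\end{equation}
So the distance between $\cK_\ell$ and $\cK_{\ell+1}$ tends to zero.
As there are finitely many invariant subspaces, $\cK_\ell$ eventually
lies within $O(\|G_\ell\|)$ of a fixed one, say $\cX_*\oplus\cV$.
Let $\Pi$ be the orthogonal projector onto $\cV$. Then
$Q_\ell-\Pi Q_\ell\to0$ and $\Pi X_{\ell+1}=O(\|N_{\ell+1}\|)$. Moreover,
$\Pi G_\ell=O(\|G_\ell\|^2)$ because $G_\ell\perp\cK_\ell$. Applying
$\Pi$ to \eqref{drift} bounds the distance between $\Pi\cQ_\ell$ and
$\Pi\cQ_{\ell+2}$ by
\[
 O\big(\|N_{\ell+1}\|\,\|\Sigma_\ell\|+\|G_\ell\|^2\big),
\]
which is summable. Thus the even and the odd residual spaces converge.
Their limits are orthogonal and span $\cV$, and $B$ is invertible.

Finally, the Ritz values in $\cW_{2\ell}$ tend to $\mu_1,\ldots,\mu_k$
and the eigenvalues of $D$. The $k$ smallest tend to
$\mu_1,\ldots,\mu_k$. Hence $D\ge\mu_kI$, and likewise $D'\ge\mu_kI$.
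\end{proof}

\subsection{Almost sure convergence of the BPSD-id}\label{sec:main}

For a limit triple, we define the matrix polynomial
\[
 C(z)=(D-z)B^{-1}(D'-z)B^{-*}.
\]
It will govern both the residuals and the residual spaces. We call the
triple \emph{wrong} if $\cX_*\ne\spanl\{v_1,\ldots,v_k\}$.

\begin{lemma}\label{lm:alt}
For a wrong limit triple, one of the following holds.
\begin{itemize}
\item[(i)] $C(\mu_k)$ has an eigenvalue in $[0,1)$.
\item[(ii)] There is an eigenpair $(\alpha,v)$ of $A$ with
$v\perp\cX_*\oplus\cV$ such that all eigenvalues of $C(\alpha)$ exceed $1$.
\end{itemize}
\end{lemma}
\begin{proof}
There is an eigenpair $(\alpha,v)$ with $\alpha<\mu_k$ and
$v\perp\cX_*$. For $z\le\mu_k$, the matrix $C(z)$ is the product of the
positive semidefinite matrices $D-z$ and $B^{-1}(D'-z)B^{-*}$. Its
eigenvalues are nonnegative and monotone in each factor. When $z$ moves
from $\mu_k$ to $\alpha$, both factors grow by positive definite
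matrices. So if (i) fails, all eigenvalues of $C(\alpha)$ exceed $1$.
Then the Schur complement
\[
 D-\alpha-B^*(D'-\alpha)^{-1}B=\big(C(\alpha)-I\big)B^*(D'-\alpha)^{-1}B
\]
is invertible. Hence $\alpha$ is not an eigenvalue of $A|_{\cV}$, and
$v\perp\cV$.
\end{proof}

The matrices $D-\mu_k$ and $D'-\mu_k$ may be singular, in which case the
extraction is not smooth at the limit. The next proof avoids inverting
them. It propagates the residual spaces forward in time and the
residuals backward.

\begin{lemma}\label{lm:local}
For each wrong limit triple there is an $\eta>0$ with the following
property. Consider the regular orbits for which $(\cX_\ell,\cQ_\ell)$
lies within $\eta$ of $(\cX_*,\cQ)$ for all even $\ell$, and within
$\eta$ of $(\cX_*,\cQ')$ for all odd $\ell$. Their initial subspaces
form a null set.
\end{lemma}
\begin{proof}
We use \eqref{graph}. For even $\ell$, the subspace
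$\cF_\ell=\cW_\ell\cap\cX_*^\perp$ is close to $\cQ$. Let $p_\ell$ be its
coordinates in a chart centered at $\cQ$, and let $r_\ell=Q^*F_\ell$.
For odd $\ell$, we use $\cQ'$ and $Q'$. The matrices $F_\ell$ and
$E_\ell$ are smooth functions of $(p_\ell,r_\ell)$ and linear in
$r_\ell$. These coordinates have the same dimension as $E_\ell$, so it
suffices to show that the admissible $(p_0,r_0)$ form a null set.

We first linearize a step. By Lemma~\ref{lm:graph} with $\cP=\cF_\ell$,
the subspace $\cF_{\ell+1}$ is the orthogonal complement of $\cF_\ell$ in
$\cF_\ell+A_\perp\cF_\ell$ for the inner product given by
$(I+E_{\ell+1}E_{\ell+1}^*)^{-1}$. Moreover, $Y=E_\ell-E_{\ell+1}$ has
columns in $\cF_\ell$ and satisfies $A_\perp Y\equiv-F_{\ell+1}$ modulo
$\cF_\ell$. Since $B$ is invertible, this determines $Y$ (say, as a
least squares solution), and then $F_\ell$ by \eqref{galerkin}. Thus
\begin{equation}\label{cross}
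 p_{\ell+1}=\Psi(p_\ell,\,E_{\ell+1}E_{\ell+1}^*),\qquad
 r_\ell=\Xi(p_\ell,p_{\ell+1})\,r_{\ell+1}.
\end{equation}
The map $\Psi$ and the linear operator $\Xi$ depend on the parity of
$\ell$ and are smooth near the origin.

At the origin and for even $\ell$, write $Y=Qz$. Then \eqref{galerkin}
gives $r_{\ell+1}=-Bz$ and $r_\ell=Dz-zM$. So $\Xi$ multiplies column $j$
by $-(D-\mu_j)B^{-1}$. For odd $\ell$, the factor is
$-(D'-\mu_j)B^{-*}$. The backward two-step operator $J$ therefore acts on
column $j$ as $C(\mu_j)$.

Let $L$ be the derivative at the origin of two steps of
$p\mapsto\Psi(p,0)$. Take an eigenpair $(\alpha,v)$ with
$v\perp\cX_*\oplus\cV$ and a small row vector $w$. The identity
\[
 A(Q+vw)=(Q+vw)D+Q'B+vw(\alpha-D)
\]
shows that $\spanl\{Q+vw\}$ is mapped, to first order, to
$\spanl\{Q'+vw(\alpha-D)B^{-1}\}$. Hence $L$ acts on these directions as
$w\mapsto wC(\alpha)$. By Lemma~\ref{lm:alt}, there is a $\rho>1$ such
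that $L$ has an eigenvalue of modulus larger than $\rho$, or $J$ has one
of modulus smaller than $1/\rho$. We choose $\rho$ so that no eigenvalue
of $L$ has modulus $\rho$ and none of $J$ has modulus $1/\rho$.

Now let $\delta_\ell=(\delta p_\ell,\delta r_\ell)$ be the difference of
two admissible orbits. At the origin, the first right-hand side in
\eqref{cross} has zero derivative with respect to
$(p_{\ell+1},r_{\ell+1})$, and the second has zero derivative with
respect to $(p_\ell,p_{\ell+1})$. For small $\eta$ and even $\ell$, the
mean value theorem first gives
$\|\delta_{\ell+1}\|=O(\|\delta_\ell\|+\|\delta_{\ell+2}\|)$, and then
\[
 \|\delta p_{\ell+2}-L\,\delta p_\ell\|
 +\|\delta r_\ell-J\,\delta r_{\ell+2}\|
 =O(\eta)\,\big(\|\delta_\ell\|+\|\delta_{\ell+2}\|\big).
\]

We conclude by Perron's weighted norm argument. Let $\zeta_m$ collect
the spectral components of $\delta p_{2m}$ for eigenvalues of $L$ with
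modulus above $\rho$, and those of $\delta r_{2m}$ for eigenvalues of $J$
with modulus below $1/\rho$. Let $\xi_m$ collect the other components.
Up to errors of the above size,
\[
 \xi_{m+1}=L_1\xi_m,\qquad \zeta_m=L_2\zeta_{m+1},
\]
where $\|L_1\|<\rho$ and $\|L_2\|<1/\rho$ in suitable norms. The number
$s=\sup_m\rho^{-m}\max\{\|\xi_m\|,\|\zeta_m\|\}$ is finite. For small
$\eta$ there is a $\vartheta<1$ with
\[
 \rho^{-m-1}\|\xi_{m+1}\|\le\vartheta s,\qquad
 \rho^{-m}\|\zeta_m\|\le\vartheta s\qquad(m\ge0).
\]
This forces $s=\|\xi_0\|$, so that $\|\zeta_0\|\le\|\xi_0\|$.
The admissible $(p_0,r_0)$ thus lie on a Lipschitz graph over the
$\xi$-coordinates. The $\zeta$-space is nontrivial, so this graph is a
null set.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{simple} and $3k\le d$. Consider the BPSD-id with
$K=(H-\sigma S)^{-1}$, where $\sigma<\la_i$ is not an eigenvalue.
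For almost every initial block,
\[
 \lim_{\ell\to\infty}\theta_t^{(\ell)}=\la_{i-1+t},\qquad t=1,\ldots,k,
\]
and \eqref{rate} holds for all $t$ and $\ell$ with a finite $\tau$
depending on the problem and the initial block. The same is true for
$K=S^{-1}$ with $\kappa_t=(\la_n-\la_{i+k})/(\la_n-\la_{i-1+t})$.
\end{theorem}
\begin{proof}
Around each wrong limit triple, take the open ball of radius $\eta/2$,
with $\eta$ from Lemma~\ref{lm:local}. Countably many of these balls
cover all wrong limit triples. Let $\mathcal N$ be the union of the
corresponding null sets. By Lemma~\ref{lm:cycle}, a regular orbit with a
wrong limit meets $\mathcal N$ at some even step. Lemma~\ref{lm:regular}
now shows that almost every orbit is regular and converges to
$\spanl\{v_1,\ldots,v_k\}$.

The rate follows from a local argument; compare \cite{OVT2006}.
Fix $t\le k$. For large $\ell$, the first $t$ Ritz vectors in $\cX_\ell$
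span a subspace $\cY$ which is the graph of a matrix
$E=(e_{jm})_{j>t\ge m}$ over $\spanl\{v_1,\ldots,v_t\}$, with
$\|E\|=O(\|N_\ell\|)$. The sum of their Ritz values exceeds
$\alpha_1+\cdots+\alpha_t$ by
\[
 \Delta_\ell=\sum_{j>t\ge m}(\alpha_j-\alpha_m)|e_{jm}|^2+O(\|E\|^4).
\]
Each of these Ritz pairs $(\vartheta,x)$ has a residual of norm
$O(\|E\|)$ orthogonal to $\cX_\ell$. For $t<j\le k$, the vector $v_j$ is
within $O(\|N_\ell\|)$ of $\cX_\ell$. Therefore
$(\alpha_j-\vartheta)v_j^*x=O(\|N_\ell\|\,\|E\|)$, and the same bound holds
for row $j$ of $E$.

Put $c=(\alpha_{k+1}+\alpha_d)/2$. The subspace
$(c-A)\cY\subseteq\cW_\ell$ is the graph of the matrix with entries
$e_{jm}(c-\alpha_j)/(c-\alpha_m)$. These multipliers have modulus at most
$1$. For $j>k$ their modulus is at most
\[
 q_t=\frac{c-\alpha_{k+1}}{c-\alpha_t}=\frac{\kappa_t}{2-\kappa_t}>0,
 \qquad\mbox{since}\quad
 \kappa_t=\frac{\alpha_d-\alpha_{k+1}}{\alpha_d-\alpha_t}.
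\]
The optimality of the extraction gives
$\Delta_{\ell+1}\le\big(q_t^2+O(\|N_\ell\|^2)\big)\Delta_\ell$.
By \eqref{summable}, $\Delta_\ell=O(q_t^{2\ell})$. This bounds the error
of the $t$th Ritz value of $A$. Transforming back to $(H,S)$ changes
only the constant.
\end{proof}

\begin{remark}\label{rm:shifts}
The convergence statement also covers any adaptive rule that takes its
shifts from a fixed countable set of non-eigenvalues below $\la_i$ and
changes the shift finitely often. There are only countably many such
shift sequences. For each of them, Lemma~\ref{lm:regular} pulls the
exceptional set of the last shift back through the earlier steps.
\end{remark}

\subsection{Larger shifts}\label{sec:jd}

The single-vector method is accelerated in \cite{CBPS2018} by using the
current Ritz value $\theta$ as the shift. With exact solves, the
effective trial subspace is $\spanl\{U,z,(H-\theta S)^{-1}Sz\}$.
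Cubic convergence is shown in \cite[Section~3.3]{ZBCN} under the
condition $\theta<(\la_i+\la_{i+1})/2$. We prove that this condition is
reached almost surely, even if such shifts are used from the beginning.

We allow the subspace acceleration of the Jacobi-Davidson method
\cite{SV1996}. Fix $1\le m_0<m_1<d$. The search space is initially
spanned by one vector in $\spanl\{V\}$. Each step adds
$(H-\theta S)^{-1}Sz$, where $(\theta,z)$ is its smallest Ritz pair.
When the dimension reaches $m_1$, the space is restarted with the Ritz
vectors for the $m_0$ smallest Ritz values. The method above is the case
$(m_0,m_1)=(1,2)$. The proof views the search space as a rational Krylov
space and adapts Sorensen's argument for exact shifts \cite{SOR1992}.

\begin{theorem}\label{thm:jd}
Assume \eqref{simple} and $1\le m_0<m_1<d$. For almost every initial
vector, no shift $\theta$ is an eigenvalue, and $\theta$ converges to
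$\la_i$.
\end{theorem}
\begin{proof}
We use $A=\Lambda$ and write
$\cK_m(y)=\spanl\{y,\ldots,A^{m-1}y\}$. Call $y$ \emph{good} if all
$v_j^*y$ are nonzero and no Ritz value in $\cK_m(y)$ with $m\le m_1$ is
an eigenvalue. Almost every $y$ is good. Indeed, for each $m$ this is
the nonvanishing of a polynomial, and a vector supported on $m+1$
consecutive eigenvectors has its $m$ Ritz values in open spectral gaps.

Suppose that the search space is $\cK_m(y)$ with $y$ good. Let $\chi$ be
the monic polynomial whose roots are its Ritz values. These are simple.
The vector $r=\chi(A)y$ spans the residual space, and $\chi$ minimizes
$\|\pi(A)y\|$ among monic polynomials $\pi$ of degree $m$.

The smallest Ritz vector is $\pi(A)y$ with $\pi(z)=\chi(z)/(z-\theta)$
and $\pi(\theta)\ne0$. Hence an expansion produces
$\cK_{m+1}(\widehat y)$ with $\widehat y=(A-\theta)^{-1}y$. It does not
increase $\|r\|$, as is seen from the trial polynomial
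$(z-\theta)\chi(z)$. A restart produces $\cK_{m_0}(\psi(A)y)$, where the
monic polynomial $\psi$ has the discarded Ritz values as roots.
It leaves $r$ unchanged.

Both updates of $y$ are analytic maps on the good points of projective
space, and both have finite fibers. For an expansion, $\theta$ is a root
of the nonzero polynomial $\det\big(P^*(A-z)^3P\big)$, where $P$ is a
basis of $\cK_m(\widehat y)$. For a restart, the new vector determines
$\spanl\{r\}$, and the roots of $\psi$ are Ritz values in $r^\perp$.
By Lemma~\ref{lm:null}, all vectors $y$ are good for almost every start.

The shifts decrease to a limit $\mu$. Assume that $\mu>\alpha_1$.
All Ritz values are at least $\mu$, and $v_1^*r=\chi(\alpha_1)v_1^*y$.
So $v_1^*y$ stays bounded. A cycle of $m_1-m_0$ expansions and one
restart multiplies $|v_1^*y|$ by
\[
 \frac{|\psi(\alpha_1)|}{\prod(\theta-\alpha_1)}
 \ge\big(1-o(1)\big)\,\frac{\nu-\alpha_1}{\mu-\alpha_1},
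\]
where $\nu$ is the largest discarded Ritz value. Hence $\nu\to\mu$ along
a subsequence of cycles. On this subsequence, the compression of $A-\mu$
to $\cK_{m_1}(y)$ tends to zero, and so does the restriction of $A-\mu$
to $\cK_{m_1-1}(y)$. Thus $\mu$ is an eigenvalue of multiplicity at least
$m_1-1$. This is a contradiction if $m_1\ge3$.

Let $m_1=2$. A cycle maps the current vector $x$ to
$x'=x-t(A-\theta)^{-1}x$ with $t=\nu-\theta$. Here $t>0$, because the
residual $(A-\theta)x$ is not orthogonal to $(A-\theta)^{-1}x$.
On our subsequence, $t$ and $\delta=\theta-\mu>0$ tend to zero.
Let $e\ne0$ be the component of $x$ orthogonal to $\ker(A-\mu)$. The
trial subspace contains
\[
 w=x+\delta(A-\theta)^{-1}x=e+\delta(A-\theta)^{-1}e .
\]
Consequently,
\[
 e^*(A-\mu)e+\big(\delta+O(\delta^2)\big)\|e\|^2
 =w^*(A-\theta)w\le t\|w\|^2=t\big(1+o(1)\big)\|e\|^2.
\]
It follows that eventually
\[
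 x'^*(A-\mu)x'=e^*(A-\mu)e-2t\big(1+o(1)\big)\|e\|^2<0.
\]
Then the next shift is smaller than $\mu$, a contradiction.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:jd} concern the infinite iteration.
An orbit may pass very close to a wrong invariant subspace before it
leaves. The theorems imply that the probability of accepting wrong
eigenvalues tends to zero with the residual tolerance, but they give no
rate for this.
\end{remark}

\section{Wrong limits for inexact preconditioning}\label{sec:inexact}

We now take $d=7$, $k=2$ and
\[
 \cX_*=\spanl\{v_2,v_3\},\qquad (\mu_1,\mu_2)=(\alpha_2,\alpha_3),\qquad
 \cV=\spanl\{v_4,\ldots,v_7\}.
\]
For $T=I$, a cycle in $\cV$ is unstable toward $v_1$. We choose a cycle
in which both Ritz vectors are corrected along the same direction in
every other step. For $T=I$, their new residuals would be parallel.
The second direction of the next residual space is then selected
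entirely by $T-I$, however small this is. We use this freedom to remove
the instability.

The cycle is described by the real matrices
\[
 D=\begin{bmatrix}a&g\\g&b\end{bmatrix},\qquad
 D'=\begin{bmatrix}a'&g'\\g'&b'\end{bmatrix},\qquad
 B=\begin{bmatrix}\beta&c\\0&\gamma\end{bmatrix}
\]
and a vector $h\in\RR^2$. With $e_1=(1,0)^T$, we put
\[
 \widehat A=\begin{bmatrix}D&B^T\\B&D'\end{bmatrix},\qquad
 \widehat G=\begin{bmatrix}I&e_1h^T\\he_1^T&I\end{bmatrix},\qquad
 B_j=B-\mu_jhe_1^T.
\]
The lower left block of $\widehat A-\mu_j\widehat G$ is $B_j$.

\begin{lemma}\label{lm:param}
There are $y\in\RR^2$ and matrices $D,D',B$, depending smoothly on a
small real parameter $\omega$, with the following properties for
$h=\omega y$.
\begin{itemize}
\item[(i)] The pencil $(\widehat A,\widehat G)$ has the eigenvalues
$\alpha_4,\ldots,\alpha_7$, and $B$ is invertible.
\item[(ii)] For $j=1,2$, the vector $(D-\mu_j)e_1$ is an eigenvector of
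\[
 \Gamma_j=B_j^T(D'-\mu_j)^{-1}B_j(D-\mu_j)^{-1}
\]
with an eigenvalue $\rho_j\in(0,1)$. The other eigenvalue has smaller
modulus.
\item[(iii)] At $\omega=0$ we have $y=(D'-\alpha_1)B^{-T}(D-\alpha_1)e_1$,
and $g$, $g'$, $y_2$ are nonzero.
\end{itemize}
\end{lemma}
\begin{proof}
We start with $g=g'=c=0$ and $h=0$. Choose $\beta,\gamma\ne0$ and the
diagonal entries so that
$\left[\begin{smallmatrix}a&\beta\\\beta&a'\end{smallmatrix}\right]$ has
the eigenvalues $\alpha_4,\alpha_5$ and
$\left[\begin{smallmatrix}b&\gamma\\\gamma&b'\end{smallmatrix}\right]$ has
the eigenvalues $\alpha_6,\alpha_7$. Then $\mu_2<a<b'$ and
\[
 \Gamma_j=\diag\left(\frac{\beta^2}{(a-\mu_j)(a'-\mu_j)},\
 \frac{\gamma^2}{(b-\mu_j)(b'-\mu_j)}\right).
\]
Both entries lie in $(0,1)$. We take $\gamma$ so small that the first
is the larger one for both $j$.

The eigenvector condition in (ii) is equivalent to
\begin{equation}\label{parallel}
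 \det\big[B_je_1,\ (D'-\mu_j)B_j^{-T}(D-\mu_j)e_1\big]=0,\qquad j=1,2.
\end{equation}
For $h=0$ it reads $\beta\varphi(\mu_j)=0$, where
\begin{equation}\label{phi}
 \varphi(z)=\frac{g'}{\beta}(a-z)+\frac{g}{\gamma}(b'-z)
 -\frac{c}{\beta\gamma}(a-z)(b'-z)
\end{equation}
is the second entry of $(D'-z)B^{-T}(D-z)e_1$.

Keep $a$ and $b'$ fixed, and regard \eqref{parallel} and the four
eigenvalue conditions as six equations for $(a',\beta,b,\gamma,g,g')$.
At the starting point their Jacobian is block triangular.
The eigenvalues have an invertible derivative with respect to
$(a',\beta,b,\gamma)$, as one sees from the traces and determinants of
the two blocks. The equations \eqref{parallel} have zero derivative with
respect to these variables, and an invertible one with respect to
$(g,g')$ since $a\ne b'$. The implicit function theorem gives a smooth
solution for all small $(c,h)$. It satisfies (i) and, by continuity, (ii).

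Fix a small $c\ne0$. At $h=0$ we then have
$\varphi(z)=-c(z-\mu_1)(z-\mu_2)/(\beta\gamma)$. Evaluating \eqref{phi} at
$a$ and $b'$ shows that $g\ne0$ and $g'\ne0$. We define $y$ as in (iii)
and obtain $y_2=\varphi(\alpha_1)\ne0$.
\end{proof}

\begin{theorem}\label{thm:fail}
Assume \eqref{simple} with $d=7$. Let $k=2$, $\sigma<\la_i$ and
$\varepsilon>0$. There are a Hermitian positive definite
$K\in\FF^{n\times n}$ with
\[
 \|I-\widetilde K\Lambda_\sigma\|_{\Lambda_\sigma}\le\varepsilon
\]
and a nonempty open set of initial blocks for which the BPSD-id satisfies
\[
 \theta_1^{(\ell)}\to\la_{i+1},\qquad\theta_2^{(\ell)}\to\la_{i+2},
\]
while both residuals tend to zero.
\end{theorem}
\begin{proof}
Take a small $\omega\ne0$ in Lemma~\ref{lm:param}. By (i), $\cV$ has a
basis matrix $P$ with $P^*P=\widehat G$ and $P^*AP=\widehat A$. Let
$T=PP^*$ on $\cV$ and $T=I$ on $\cV^\perp$. Then
$\|I-T\|_2=\|I-\widehat G\|_2=|\omega|\,\|y\|$. The preconditioner
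\[
 K=UU^*+V\Lambda_\sigma^{-1/2}T\Lambda_\sigma^{-1/2}V^*
\]
is positive definite and has the required quality by \eqref{quality}.

\smallskip
\emph{Smooth coordinates.}
Let $f_1,f_2$ be the columns of $F$ in \eqref{graph}. Suppose that $E$ is
small and that the plane $\cP$ is close to a plane in $\cV$. Since
$\mu_2<\alpha_4$, the two smallest Ritz values in $\cX+\cP$ are separated
from the others. So $E'$ is a smooth function of $(E,\cP)$ that vanishes
for $E=0$. By \eqref{galerkin},
\begin{equation}\label{columns}
 f_j'\in f_j+(A_\perp-\mu_j)\cP,\qquad (I+E'E'^*)^{-1}f_j'\perp\cP.
\end{equation}
As $A_\perp-\mu_j$ is positive definite on $\cP$, the vector $f_j'$ is
obtained from $f_j$ by a matrix depending smoothly on $(E,\cP)$.

Write $f_j=s_j\phi_j$, where $s_j\in\FF$ and $\phi_j$ varies in an affine
chart of the projective space of $\cX_*^\perp$. As long as $\phi_1,\phi_2$
and their images are independent, a step is a smooth map in the
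coordinates $(s,\phi)$, also at $s=0$. The set $\{s=0\}$ is invariant.
On it, the directions follow \eqref{columns} with $E'=0$ and
$\cP=T_\perp\spanl\{\phi_1,\phi_2\}$.

We have $T_\perp=\Omega\Omega^*$ with $\Omega=[P,v_1]$. In terms of
$\widehat f_j=\Omega^*f_j\in\FF^2\times\FF^2\times\FF$, this limiting
iteration becomes
\begin{equation}\label{limit}
 \widehat f_j'=\widehat f_j
 -\diag(\widehat A-\mu_j\widehat G,\ \alpha_1-\mu_j)\,\widehat x_j,
\end{equation}
where $\widehat x_j\in\spanl\{\widehat f_1,\widehat f_2\}$ is chosen so
that $\widehat f_j'$ is orthogonal to this plane.

\smallskip
\emph{A manifold of cycles.}
Start \eqref{limit} with $\widehat f_j=((D-\mu_j)e_1,0,0)$. These two
vectors are independent since $g\ne0$. Both corrections are
$\widehat x_j=(e_1,0,0)$, and $\widehat f_j'=(0,-B_je_1,0)$. The new
vectors are independent since $h_2\ne0$. The next corrections are
$(0,x_j',0)$ with
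\[
 x_j'=-(D'-\mu_j)^{-1}B_je_1.
\]
Together, the two steps apply $\Gamma_j$ to the first block, so that
$\widehat f_j''=\rho_j\widehat f_j$. We have found a fixed point of the
two-step map.

If the last entries of the $\widehat f_j$ vanish, a step replaces their
span by its orthogonal complement in $\FF^4$. Two steps therefore
preserve every nearby plane in $\FF^4$. They act on $\widehat f_j$ by a
matrix that depends only on the plane and is close to $\Gamma_j$.
The dominant eigenvectors of these matrices form a manifold $\mathcal M$
of fixed points, parametrized by the plane.

\smallskip
\emph{Normal eigenvalues.}
Write the last entries of $\widehat f_1,\widehat f_2$ as a common row
vector $q$ times their first blocks. The submanifolds
\[
 \mathcal M\subset\{s=0,\ q=0\}\subset\{s=0\}
\]
are locally invariant under the two-step map. So its derivative at our
fixed point is block triangular. Within $\{s=0,\ q=0\}$, the eigenvalues
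normal to $\mathcal M$ are the ratios of the smaller to the larger
eigenvalue of $\Gamma_1$ and $\Gamma_2$. The eigenvalues for $s$ are
$\rho_1$ and $\rho_2$. All these have modulus less than $1$.

It remains to treat $q$. Define $q'$ in the same way from the second
blocks of $\widehat f_j'$, and let $q''$ be the value of $q$ after two
steps. To first order in $q$, the correction is $(e_1,0,qe_1)$.
The last entry of $\widehat f_j'$ is then
$q(D-\mu_j)e_1-(\alpha_1-\mu_j)qe_1$. The second step is analogous, and
we obtain the linearized equations
\begin{equation}\label{tilt}
 q'B_je_1=-q(D-\alpha_1)e_1,\qquad
 q''B_j^Tx_j'=-q'(D'-\alpha_1)x_j',\qquad j=1,2.
\end{equation}
Subtracting the first equations for $j=1,2$ gives $q'y=0$. Hence
\[
 q'=-\beta^{-1}\big(q(D-\alpha_1)e_1\big)\,w,\qquad w=(1,\,-y_1/y_2).
\]
At $\omega=0$, the vectors $x_j'$ are multiples of $(b'-\mu_j,-g')^T$.
They are independent since $g'\ne0$. The second equations in
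\eqref{tilt} thus give
\[
 q''=-q'\big((D'-\alpha_1)B^{-T}+O(\omega)\big).
\]
The map $q\mapsto q''$ has rank at most one. By
Lemma~\ref{lm:param}(iii), its trace is
\begin{equation}\label{trace}
 \beta^{-1}w(D'-\alpha_1)B^{-T}(D-\alpha_1)e_1+O(\omega)
 =\beta^{-1}wy+O(\omega)=O(\omega).
\end{equation}
For small $\omega\ne0$, all eigenvalues normal to $\mathcal M$ therefore
lie in the open unit disk.

\smallskip
\emph{Attraction.}
Choose local coordinates $(\xi,\zeta)$ with $\mathcal M=\{\zeta=0\}$.
In a suitable norm and near the fixed point, two steps satisfy
\[
 \|\zeta''\|\le\vartheta\|\zeta\|,\qquad \|\xi''-\xi\|=O(\|\zeta\|)
\]
with $\vartheta<1$. Every orbit starting sufficiently close stays in this
neighborhood, and $s$ tends to zero. Nonzero values of $s_j$ remain
nonzero, as two steps multiply them by numbers close to $\rho_j$.
The starting points with $s_1s_2\ne0$ form a nonempty open set of
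matrices $F$, and hence of subspaces $\cX_0$. For all of them,
$\cX_\ell\to\spanl\{v_2,v_3\}$.
\end{proof}

\begin{remark}
With this preconditioner, a Gaussian initial block misses $\la_i$ with a
positive probability that no reduction of the residual tolerance
removes. Block size two with one wanted eigenvalue is among the settings
tested in \cite{ZBCN}. The preconditioner is specially constructed,
and we make no claim that such failures are frequent in practice.
\end{remark}

\begin{remark}
The construction extends to any $d>7$ by adding eigenvalues close to
$\alpha_1$, with $T=I$ on their eigenvectors. Each added eigenvalue
contributes one more block of rank at most one. Its trace is the
left-hand side of \eqref{trace} with this eigenvalue in place of
$\alpha_1$. The required closeness does not depend on $\varepsilon$.
Thus an arbitrarily large cluster at the bottom of the spectrum can be
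missed.
\end{remark}

\section{Conclusion}

For simple spectra and $3k\le d$, a random start almost surely leads the
BPSD-id with exact shift-invert preconditioning and $\sigma<\la_i$ to the
wanted eigenvalues, with the cluster robust factors of \cite{ZBCN}.
For simple spectra, a random start also suffices for the exact
single-vector Jacobi-Davidson method. In contrast, no positive bound on
the relative error of the preconditioner guarantees almost sure
convergence of the block method, as block size two already shows.

Several questions are left open. Our proofs do not bound the time spent
near wrong subspaces. They do not cover multiple eigenvalues, where the
lower bound on the singular values of $B_\ell$ is no longer available.
They also do not cover block Lanczos methods with longer restart cycles,
for which we have no counterpart of Lemma~\ref{lm:cycle}.

\end{document}
```

Typographical correction: in the proof of Theorem 3.2, `\theta` should be `\theta`, so that the display reads $w=x+\delta(A-\theta)^{-1}x=e+\delta(A-\theta)^{-1}e$.
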